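# The evaluation complexity of stationary points in analytic nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty trust-region methods aim to reach, without a constraint qualification, either a Fritz John point or a stationary point of the constraint violation. We study how many evaluations this takes when the data are analytic and bounded by one in a fixed complex neighborhood of a box in $\mathbb R^n$. Let $L=\log(1/\varepsilon)$ and fix $n\ge3$. A penalty active-set trust-region algorithm reaches an $\varepsilon$-KKT point or an infeasible $\varepsilon$-stationary point in $O(L^{n-1})$ evaluations, and always the former from a feasible start. When the number of constraints is unrestricted, this order is optimal: every deterministic method using derivatives of bounded order needs $\Omega(L^{n-1})$ evaluations to get from a feasible start to an $\varepsilon$-Fritz John point. Up to a factor $(\log L)^{n-1}$, the lower bound also holds for randomized methods, and for deterministic methods on problems with bounds only. We count evaluations, not arithmetic operations.

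## 1. Introduction

This paper concerns the cost of solving locally the problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & a_i(x)=0,\quad i\in E,\\
& a_i(x)\le 0,\quad i\in I,\\
& x\in F=[-1,1]^n,
\end{aligned}\tag{1.1}
$$

where $n\ge2$ and the sets $E$ and $I$ partition $\{1,\dots,m\}$. The data are analytic in

$$\mathcal D=\{z\in\mathbb C^n:\operatorname{dist}(z_j,[-1,1])<\rho\ \text{ for all } j\},$$

where $\rho>0$ is given, and are scaled to be bounded by one there.

El-Sobky [1] treats smooth problems of this form with the active-set matrix of [2], a quadratic penalty and a trust region. The analysis does not assume independent constraint gradients, so it allows KKT points, Fritz John points and infeasible stationary points as limits. It gives no bound on the work needed to approach one of them.

For data with finitely many bounded derivatives, the known bounds are powers of $1/\varepsilon$. See [3–5], and [6–9] for fixed dimension. Many problems, including the test problems of [1], are given by elementary analytic formulas. Such structure yields asymptotic rates with problem-dependent constants, see for example [10,11]. A uniform bound of $O(L^n)$ evaluations, where $L=\log(1/\varepsilon)$, follows by interpolating the data on the whole box. We know of no better uniform bound and of no corresponding lower bound. The usual lower-bound constructions modify a function away from the evaluation points, which analyticity forbids.

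We prove the following results for methods that evaluate derivatives up to a fixed order.

1. For fixed $n\ge3$, $O(L^{n-1})$ evaluations give an $\varepsilon$-KKT point or an infeasible $\varepsilon$-stationary point, and the former from a feasible start. For $n=2$ the bound is $O(L\log L)$ (Theorem 9.1).
2. For fixed $n$ and unrestricted $m$, a deterministic method needs $\Omega(L^{n-1})$ evaluations to reach an $\varepsilon$-Fritz John point from a feasible start (Theorem 9.2). A randomized method needs $\Omega((L/\log L)^{n-1})$ (Theorem 9.3).
3. Already for $m=0$, a deterministic method needs more than $(L/(Cn^3\log L))^{n-1}$ evaluations, provided the base is at least one. Here $C$ is independent of $n$ (Theorem 9.4).

The algorithm combines polynomial interpolation with the separator idea of [13], whose continuous versions appear in [7,8]. Hiding a solution at the end of a long path is also a known idea [6,14,15]. The main new step is to hide the path from exact evaluations of analytic functions. We construct an entire function that vanishes at $k$ arbitrary points, however they cluster, and is close to one outside $O(k)$ cells of a grid. The count uses a trace argument in the spirit of [16]. The path avoids those cells by routing through a random intermediate point, as in [17].

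Sections 2 and 3 describe the penalty subproblem and the algorithm. Sections 4 and 5 give the assumptions and define the stationary points. Section 6 collects the main lemmas, and Sections 7 and 8 construct the hard problems. The theorems are proved in Section 9, and Section 10 lists open questions.

We write $A=(a_1,\dots,a_m)^T$, and $\nabla A$ has columns $\nabla a_i$. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$. The vector $x'$ consists of the first $n-1$ coordinates of $x$, and $\operatorname{sinc}t=(\sin t)/t$. Throughout, $0<\varepsilon\le1/20$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. The penalty subproblem

Following [1,2], let $W(x)$ be the diagonal matrix whose $i$th entry is $1$ if $i\in E$ or $a_i(x)\ge0$, and $0$ otherwise. We minimize over $F$ the function

$$\phi(x)=f(x)+\frac r2\|W(x)A(x)\|^2,\qquad \nabla\phi=\nabla f+r\,\nabla A\,WA.\tag{2.1}$$

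The penalty parameter, a Lipschitz constant and a model accuracy are fixed as

$$r=\frac{4+1/\rho}{\varepsilon^2},\qquad \Lambda=\frac{2+3r}{\rho^2},\qquad \delta=\min\Big\{1,\frac{\varepsilon^2}{32r\Lambda}\Big\}.\tag{2.2}$$

## 3. A penalty active-set trust-region algorithm

### 3.1. Computing a step

The trust region $R_k$ is a box that contains $x_k$. Let $S_k$ be the section of $R_k$ through its center orthogonal to $e_i$, where $i=1+(k\bmod n)$. Put $j=\lfloor k/n\rfloor$, and let $d_k$ be the least positive integer $d$ with

$$4n(d+1)^n(1+2^j\rho)^{-d}\le\rho\delta.\tag{3.1}$$

We interpolate $f$ and $A$ on $S_k$ at the tensor grid of $(d_k+1)^{n-1}$ Chebyshev points. The penalty function formed from these interpolants is the model $\phi_k$. Minimizing it requires no further evaluations.

### 3.2. The main algorithm

**Algorithm 3.1.**

*Step 0.* Given $x_0\in F$, set $R_0=F$ and $k=0$.

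*Step 1.* Compute a global minimizer $y_k$ of $\phi_k$ on $S_k$. Let $\hat x_k$ be whichever of $x_k$ and $y_k$ has the smaller value of $\phi$.

*Step 2.* Let $x_{k+1}$ be the projection of $\hat x_k-\nabla\phi(\hat x_k)/\Lambda$ onto $F$, and set $s_k=x_{k+1}-\hat x_k$.

*Step 3.* If $\|s_k\|\le\varepsilon/(2\Lambda)$, return $x_{k+1}$.

*Step 4.* Cut $R_k$ along $S_k$, and let $R_{k+1}$ be the closed half that contains $x_{k+1}$. Increase $k$ by one and go to Step 1.

## 4. General assumptions

Problem (1.1) is called *admissible* if it satisfies the following assumptions.

**[GA₁]** The functions $f$ and $a_i$ are holomorphic in $\mathcal D$ and real on $F$.

**[GA₂]** $|f|\le1$ and $\|A\|\le1$ in $\mathcal D$.

Every problem whose data are real analytic near a compact box takes this form, for some $\rho$, after scaling. No constraint qualification or second-order condition is imposed.

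Fix an integer $p\ge1$. An *evaluation* at a point of $F$ returns the exact values of $f$, of all the $a_i$, and of all their derivatives up to order $p$. A *method* knows $n,E,I,\rho,\varepsilon$ and the starting point. It chooses each evaluation point, and finally its output, as an arbitrary function of the earlier answers. A randomized method may also use a random seed, and its choices are assumed measurable. The *cost* of a method is the largest number of evaluations it makes.

In the lower bounds we list the evaluation points followed by the output, and call this list $z_1,\dots,z_k$ a *run*. A method of cost $k-1$ may be assumed to produce a run of length $k$ whatever answers it receives.

## 5. Stationary points

For $x\in F$, let $\mathcal N_\varepsilon(x)$ be the cone generated by the vectors $e_j$ with $x_j\ge1-\varepsilon$ and $-e_j$ with $x_j\le-1+\varepsilon$. Thus $\mathcal N_0(x)$ is the normal cone of $F$.

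**Definition 5.1 (Fritz John point).** A point $x\in F$ is an *$\varepsilon$-Fritz John point* if $\|W(x)A(x)\|\le\varepsilon$ and

$$\operatorname{dist}\big(-\gamma\nabla f(x)-\nabla A(x)\lambda,\ \mathcal N_\varepsilon(x)\big)\le\varepsilon$$

for some $\gamma\ge0$ and $\lambda\in\mathbb R^m$ with $\gamma+\sum|\lambda_i|=1$. For $i\in I$ we require $\lambda_i\ge0$, and $\lambda_i=0$ if $a_i(x)<-\varepsilon$.

**Definition 5.2 (KKT point).** A point is an *$\varepsilon$-KKT point* if these conditions hold with $\gamma=1$ and without the normalization.

**Definition 5.3 (Infeasible Mayer–Bliss point).** A point $x\in F$ is an *infeasible $\varepsilon$-Mayer–Bliss point* if, at $x$,

$$\|WA\|>\varepsilon,\qquad \operatorname{dist}\big(-\nabla A\,WA/\|WA\|,\ \mathcal N_\varepsilon(x)\big)\le\varepsilon.$$

Dividing by $1+\sum|\lambda_i|$ shows that every $\varepsilon$-KKT point is an $\varepsilon$-Fritz John point. We prove the upper bound for the stronger notion and the lower bounds for the weaker one.

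The hard problems have $E=\emptyset$ and are first built with unscaled data $\hat f,\hat a_i$. For $0<\sigma<1$, call $x\in F$ *$\sigma$-excluded* if one of the following holds:

- $\hat a_i(x)>\sigma$ for some $i$.
- There is $w$ with $\|w\|\le2$ such that $\nu^Tw\le0$ for all $\nu\in\mathcal N_\sigma(x)$, $\nabla\hat f(x)^Tw\le-\sigma$, and $\nabla\hat a_i(x)^Tw\le-\sigma$ whenever $\hat a_i(x)\ge-\sigma$.

**Lemma 5.1.** *Let $B\ge1$ and $\varepsilon<\sigma/(2B)$. A $\sigma$-excluded point is not an $\varepsilon$-Fritz John point for the data $f=\hat f/B$, $A=\hat A/B$.*

**Proof.** In the first case $\|WA\|>\varepsilon$. In the second, every constraint with a positive multiplier has $\hat a_i(x)\ge-\sigma$. Hence $(\gamma\nabla f+\nabla A\lambda+\nu)^Tw\le-\sigma/B<-2\varepsilon$ for every $\nu\in\mathcal N_\varepsilon(x)$. ∎

## 6. Important lemmas

The first lemma shows that Algorithm 3.1 is well defined.

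**Lemma 6.1.** *Suppose GA₁ and GA₂. At every iteration, $x_{k+1}\in R_k$, $\phi(x_{k+1})\le\phi(x_k)$, and*

$$\operatorname{dist}\big(-\nabla\phi(x_{k+1}),\mathcal N_0(x_{k+1})\big)\le2\Lambda\|s_k\|.\tag{6.1}$$

**Proof.** By Cauchy's estimates, $f$ and $v^TA$, for any unit $v\in\mathbb R^m$, have gradients of norm at most $1/\rho$ and Hessians of norm at most $2/\rho^2$ on $F$. The map $A\mapsto WA$ is the projection onto a convex cone, so it is nonexpansive. Hence $\nabla\phi$ is $\Lambda$-Lipschitz. Since $-\nabla\phi(\hat x_k)-\Lambda s_k\in\mathcal N_0(x_{k+1})$, we obtain (6.1) and

$$\phi(\hat x_k+ts_k)\le\phi(\hat x_k)-\tfrac12t\Lambda\|s_k\|^2,\qquad0\le t\le1.\tag{6.2}$$

We use two facts about Chebyshev interpolation of degree $d$ [18, Theorems 8.2 and 15.2]. Its operator norm is at most $d+1$. Its error is at most $4\beta^{-d}/(\beta-1)$ for a function that is analytic and bounded by one in the Bernstein ellipse of parameter $\beta$.

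The sides of $S_k$ have length at most $2^{1-j}$, so $\beta=1+2^j\rho$ is allowed. Interpolating one variable at a time and using (3.1), we find that the errors in $f$ and in $A$ have norm at most $\delta$. Therefore $|\phi_k-\phi|\le2r\delta$ on $S_k$, and

$$\phi(\hat x_k)\le\min_{S_k}\phi+4r\delta.\tag{6.3}$$

We now show by induction that $x_k\in R_k$ and that $\phi>\phi(x_k)$ on the boundary of $R_k$ relative to $F$. This boundary is empty for $k=0$. By (6.2), the segment from $\hat x_k$ to $x_{k+1}$ cannot meet it, so $x_{k+1}\in R_k$. If the algorithm does not stop, the decrease in (6.2) at $t=1$ exceeds $\varepsilon^2/(8\Lambda)\ge4r\delta$. Then (6.3) gives $\phi(x_{k+1})<\min_{S_k}\phi$, which completes the induction. ∎

The next lemma replaces the compactly supported functions of the smooth theory. Let $N$ be a positive integer. We call the elements of $\{1,\dots,N\}^n$ *cells*, and the center of the cell $u$ is $3u$.

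**Lemma 6.2.** *To every finite set $Z\subset\mathbb R^n$ one can assign an entire function $q_Z$, with $q_\emptyset=0$, such that:*

*(a) On $\mathbb R^n$, $0\le q_Z\le1$, $|\partial_jq_Z|\le4$, and $q_Z$ increases with $Z$. Moreover $q_Z=1$ on $Z$.*

*(b) $|q_Z(z)|\le\exp(2\pi\sum_j|\operatorname{Im}z_j|)$ on $\mathbb C^n$.*

*(c) Call a cell $u$ blocked if $q_Z(y)>1/2$ for some real $y$ with $|y-3u|_\infty\le2$. At most $4(16n)^n|Z|$ cells are blocked.*

**Proof.** Consider the Hilbert space of real $L^2$ functions with Fourier support in $[-\pi,\pi]^n$. Evaluation at a real point $z$ is the inner product with the unit vector $K_z(y)=\prod_j\operatorname{sinc}\pi(y_j-z_j)$. Let $\{u_i\}$ be an orthonormal basis of the span of $\{K_z:z\in Z\}$, and put

$$q_Z=\sum_iu_i^2.$$

For real $y$, $q_Z(y)$ is the squared norm of the projection of $K_y$ onto that span. This gives all of (a) except the derivative bound.

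By Plancherel's theorem, the functionals $u\mapsto\partial_ju(y)$ and $u\mapsto u(z)$ have norms at most $\pi/\sqrt3$ and $\exp(\pi\sum|\operatorname{Im}z_j|)$. Bessel's inequality then gives $|\partial_jq_Z|\le2\pi/\sqrt3<4$ and (b).

If $u$ is blocked, then $q_Z>1/4$ on a cube of side $1/(8n)$ inside $\{|y-3u|_\infty<3\}$. No point lies in more than $2^n$ of these open sets. Since $\int q_Z\le|Z|$, (c) follows. ∎

For a positive integer $s$, define

$$M_Z=(1-q_Z^{\,s})^{p+1}.\tag{6.4}$$

This function and its derivatives up to order $p$ vanish on $Z$. On $\mathbb R^n$ we have $0\le M_Z\le1$ and $|\partial_jM_Z|\le4s(p+1)$. Moreover,

$$|1-M_Z|+\max_j|\partial_jM_Z|\le9s(p+1)2^{-s}\qquad\text{wherever }q_Z\le\tfrac12.\tag{6.5}$$

The following lemma moves the end of a path out of the way of each new evaluation point.

**Lemma 6.3.** *Suppose*

$$8n^2(16n)^nk<N^{n-1}.\tag{6.6}$$

*Given $z_1,\dots,z_k\in\mathbb R^n$, put $Z_j=\{z_1,\dots,z_j\}$. There are lattice paths $\Gamma_0,\dots,\Gamma_k$, where $\Gamma_j$ depends only on $z_1,\dots,z_j$ and equals or extends $\Gamma_{j-1}$, such that:*

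*(a) $\Gamma_0$ runs straight from $(3,\dots,3,-1)$ to $(3,\dots,3)$, and all later vertices lie in $[3,3N]^n$. The vertices are distinct, and each step is one of $\pm e_1,\dots,\pm e_{n-1},e_n$.*

*(b) $q_{Z_{j-1}}\le1/2$ within maximum-norm distance $1$ of each vertex of the piece added at step $j$, including its first vertex.*

*(c) No point of $Z_j$ is within maximum-norm distance $1$ of the end of $\Gamma_j$.*

**Proof.** Call the $N^{n-1}$ cells with $u_1=1$ *stations*. Order points lexicographically, with the last coordinate most significant. The $d$-slice of $u$ consists of the cells that agree with $u$ in coordinates $d+1,\dots,n$. A station is *good* if, for each $d=1,\dots,n$, its $d$-slice has fewer than $N^{d-1}/(2n)$ blocked cells.

A $d$-slice contains $N^{d-1}$ stations. So $b$ blocked cells leave at most $2n^2b$ stations that are not good. By Lemma 6.2(c) and (6.6), a good station exists for each $Z_j$. We make $\Gamma_j$ end at the center of the first one. A good station is not blocked, which gives (c).

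Let $u$ and $v$ be the first good stations for $Z_{j-1}$ and $Z_j$. Both are good for $Z_{j-1}$. Suppose $u\ne v$, and let $d\ge2$ be the last coordinate in which they differ. Then $u_d<v_d$.

Choose $w\in\{1,\dots,N\}^{d-1}$ uniformly at random, and consider the following route of cells:

1. From $u$, change coordinates $1,\dots,d-1$ in turn to those of $w$.
2. Raise coordinate $d$ to $v_d$.
3. Change coordinates $d-1,\dots,1$ in turn to those of $v$.

The route lies on $2d-1$ lines. A line in direction $e_i$ is uniformly distributed among the $N^{i-1}$ parallel lines in the $i$-slice of $u$ or of $v$. It therefore contains a cell blocked for $Z_{j-1}$ with probability less than $1/(2n)$. Hence some $w$ gives a route with no such cell.

Extend the path from $3u$ to $3v$ along this route, with one adjustment. Make the first group of moves in the hyperplane $y_d=3u_d+1$, and the last group in $y_d=3v_d-1$. Each vertex is within distance $1$ of the center of a cell on the route, which gives (b). The new piece has distinct vertices, and its intermediate vertices lie lexicographically strictly between $3u$ and $3v$. Thus (a) is preserved. ∎

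The last lemma is needed for randomized methods.

**Lemma 6.4.** *Let $Q\ne0$ be a real polynomial in $n-1$ variables, of degree at most $d$ in each, and let $\omega>0$. Outside a subset of $[0,1]^{n-1}$ of measure at most $2n(d+1)^{n+1}/\omega$, we have $Q\ne0$ and $|\partial^\alpha Q|\le\omega^{|\alpha|}|Q|$ for all multi-indices $\alpha$.*

**Proof.** A nonzero univariate polynomial $u$ of degree at most $d$ satisfies $|u'|\le\omega|u|$ at all points farther than $d/\omega$ from its complex roots. The exceptional real set has length at most $2d^2/\omega$. Apply this along each coordinate direction to each of the at most $(d+1)^{n-1}$ nonzero polynomials $\partial^\alpha Q$, and use Fubini's theorem. ∎

## 7. Hard problems when the method is deterministic

Put $P=3N+3$ and use the variables $y_j=P(x_j+1)/2$, so that $F$ becomes $[0,P]^n$. Returning to $x$ multiplies derivatives by $P/2$ and distances by $2/P$. On $\mathcal D$ we have $|\operatorname{Im}y_j|\le\rho P/2$.

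Both constructions follow one scheme. When the method names $z_j$, we extend the path by Lemma 6.3, add multiples of $M_{Z_{j-1}}$ to the data, and answer from the new data. The additions change no earlier answer. So $z_1,\dots,z_k$ is the run of the method on the final problem.

### 7.1. Problems with inequality constraints

Constants in this subsection depend on $n,p,\rho$.

**Lemma 7.1.** *Suppose (6.6) and $L>CP$. For every deterministic method with runs of length $k$, there is an admissible problem on which its output is not an $\varepsilon$-Fritz John point. The problem has a linear objective, $O(P^{n+1})$ inequality constraints and a feasible starting point.*

**Proof.** We cover the box with thin horizontal slabs, each forbidden by one constraint, and open a hole in each slab that the path reaches.

*The data.* Let $\psi(v)=\prod_{j<n}\operatorname{sinc}^2(2\pi v_j)$. If $\psi(v)\ge1/4$, then $|v|_\infty<1/3$. In that cube $\nabla\psi$ vanishes only at $0$. Hence there is $\theta\in(0,1]$ with

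$$\|\nabla\psi\|\ge\theta\qquad\text{wherever }\tfrac14\le\psi\le\tfrac34.\tag{7.1}$$

Fix large integer constants $\mu\ge24$ and $s$, and put $K=8\mu P^n$. Starting at height $0$, divide each horizontal step of the path into $\mu$ equal parts and each vertical step into $K$ equal parts. Let $\xi_0,\dots,\xi_{i_*}$ be the division points. There are at most $P^n$ horizontal steps, so the height of $\xi_i$ differs from $i/K$ by at most $1/8$.

If $\xi_i$ was added at step $j$, put $b_i(y)=M_{Z_{j-1}}(y)\psi(y'-\xi_i')$. The first factor is omitted for points of $\Gamma_0$. Put $b_i=0$ for $i>i_*$. Define

$$\hat f=-y_n,\qquad \hat a_i=1-2b_i(y)-(Ky_n-i)^2,\qquad 0\le i\le KP.$$

The point $(3,\dots,3,0)$ is feasible and is given as the start. By Lemma 6.2(b), $|\hat f|$ and $\|\hat A\|$ are at most $B=e^{CP}$ on $\mathcal D$.

*The excluded points.* Put $\sigma=\theta/(8K)$. We claim that every $y$ in the box at maximum-norm distance more than $1$ from the end of the path is $\sigma$-excluded. We may assume that $\hat a_l(y)\le\sigma$ for all $l$.

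Let $i$ be an integer nearest to $Ky_n$. Then $2b_i(y)\ge3/4-\sigma$, so $i\le i_*$ and $\psi(y'-\xi_i')\ge1/3$. Consequently $|y-\xi_l|_\infty\le1/2$ for every division point with $|l-i|\le1$. In particular $i<i_*$, and $y$ is at distance at least $2$ from every face except the bottom.

If $|l-i|\ge2$, then $\hat a_l(y)\le-5/4$. If $|l-i|\le1$, then Lemma 6.3(b) allows us to use (6.5) at $y$. The functions $\psi$ and $\nabla\psi$ are bounded and Lipschitz, and $\|\xi_l'-\xi_i'\|\le1/\mu$. So $\mu$ and $s$ can be fixed, depending only on $n$ and $p$, such that

$$|b_l(y)-\psi(y'-\xi_i')|\le\tfrac1{12},\qquad \big\|\nabla b_l(y)-(\nabla\psi(y'-\xi_i'),0)\big\|\le\tfrac\theta2.$$

If no constraint has $\hat a_l(y)\ge-\sigma$, take $w=e_n$. Otherwise $b_l(y)\le(1+\sigma)/2$ for such an $l$, so (7.1) applies at $y'-\xi_i'$. Take $w=(\nabla\psi/\|\nabla\psi\|,\sigma)$, with the gradient evaluated at that point. Then $\nabla\hat f^Tw=-\sigma$, and for $|l-i|\le1$,

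$$\nabla\hat a_l^Tw\le-\theta+\sigma(\theta+3K)\le-\theta/2.$$

Since $w_n>0$, the claim follows. Lemma 6.3(c) and Lemma 5.1 complete the proof. ∎

### 7.2. Problems with bounds only

Constants in this subsection depend only on $p$ and $\rho$. We first turn a path into a smooth objective, and then make the objective analytic.

Let $v_{-4},\dots,v_J$ be the vertices of a path as in Lemma 6.3(a), with $v_0=(3,\dots,3)$. Put $t_j=v_{j+1}-v_j$, with $t_{-5}=e_n$ and $t_J=0$. Define unit cubes and a tube by

$$C_j=v_j+[-\tfrac12,\tfrac12]^n,\qquad T=\bigcup_j\big([v_j,v_{j+1}]+[-\tfrac14,\tfrac14]^n\big).$$

Let $\tau_0(y)=3j+(t_{j-1}+t_j)^T(y-v_j)$ in the interior of $C_j$, and $\tau_0=0$ elsewhere. Then $|\tau_0|\le4P^n$.

For $s\ge4$, let $\kappa$ be the density of a sum of $s$ independent variables uniform on $[-1/(16s),1/(16s)]$. It is even, unimodal, bounded by $8s$ and supported in $[-1/16,1/16]$. By unimodality, its distribution function $\Phi$ satisfies $\Phi'\ge16\Phi(1-\Phi)$.

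Let $\chi$ and $\tau$ be the convolutions of $\mathbf 1_T$ and $\tau_0$ with $\prod_j\kappa(y_j)$. Put

$$\eta=\frac1{200sP^n},\qquad V=n+1+y_n+\eta\Big(\tau+\frac{\|y'-v_0'\|^2}{4P}\Big),\qquad G=V(1-2\chi).$$

Since $|\partial_j\tau|\le64sP^n$, we have $V\ge n$ and $|\partial_j(V-y_n)|\le1/3$ on the box.

**Lemma 7.2.** *Let $y\in[0,P]^n$ and $|y-v_J|_\infty>1$. There is $w\in\{\pm e_1,\dots,\pm e_n\}$ with $y+w/8\in[0,P]^n$ and $\partial_wG(y)\le-\eta/(32P)$.*

**Proof.** We use the identity

$$\partial_wG=(1-2\chi)\,\partial_wV-2V\,\partial_w\chi.\tag{7.2}$$

Near $y$, the convolutions depend only on the open cube $U=y+(-1/8,1/8)^n$. This cube meets neither $C_{-4}$ nor $C_J$.

*Local structure.* Suppose that $U$ meets $T$. We show that there are steps $t^+,t^-$ of the path such that, at $y$,

$$\partial_{t^+}\chi\ge0,\qquad\partial_{t^-}\chi\le0,\qquad\partial_{t^\pm}\tau\ge1.\tag{7.3}$$

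The $j$th thickened edge is at distance at least $1/4$ from every lattice-centered unit cube other than $C_j$ and $C_{j+1}$. So there are two cases.

(i) The cube $U$ lies in $C_j\cup C_{j+1}$ and meets their common face, or it lies in one cube $C_j$ with $t_{j-1}=t_j$. In $U$, $\mathbf 1_T$ is then constant along $t_j$. In that direction $\tau_0$ has slope at least one and can only jump upward. Take $t^\pm=t_j$.

(ii) The cube $U$ lies in one cube $C_j$ with $t_{j-1}\perp t_j$. Let $a$ and $b$ be the coordinates along $t_{j-1}$ and $t_j$, centered at $v_j$. The function $\tau_0$ has slope one in both. Apart from factors in the other coordinates, $\mathbf 1_T$ equals

$$\mathbf 1_{a\le1/4}\,\mathbf 1_{b\ge-1/4}\,\big(1-\mathbf 1_{a<-1/4}\mathbf 1_{b>1/4}\big).$$

If $U$ meets $\{a<-1/4,\ b>1/4\}$, the first two factors equal one on $U$, and we take $t^+=t_{j-1}$, $t^-=t_j$. Otherwise the last factor equals one, and we take $t^+=t_j$, $t^-=t_{j-1}$.

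This proves (7.3). In both cases $\chi$ is obtained locally from functions $\Phi(\pm y_i+\text{const})$ by complements $g\mapsto1-g$ and products in disjoint variables. These operations preserve the inequality $\sum_i|\partial_ig|\ge16g(1-g)$, because $2-g_1-g_2\ge1-g_1g_2$. Hence

$$\sum_i|\partial_i\chi|\ge16\chi(1-\chi).\tag{7.4}$$

The path never steps downward, and the quadratic term inside the bracket in $V$ has partial derivatives of size at most $1/2$. So (7.3) also gives $\partial_{t^\pm}V\ge\eta/2$.

*Choice of $w$.*

- If $\chi>3/4$, take $w=t^+$. Then (7.2) is at most $-\eta/4$.
- If $1/4\le\chi\le3/4$, (7.4) gives $w$ with $\partial_w\chi\ge3/n$. Then (7.2) is at most $2/3-6$.
- If $\chi<1/4$ and $y_n\ge1$, take $w=-t^-$ when $U$ meets $T$, and $w=-e_n$ otherwise. Then (7.2) is at most $-\eta/4$.
- If $\chi<1/4$ and $y_n<1$, the only cubes of the path that matter are $C_{-3}$ and $C_{-2}$, where $\tau_0$ is a negative function of the height. So $\chi$ is nonincreasing and $\tau$ is nondecreasing in each $|y_i-3|$, $i<n$. Since $\chi<1$, some $i<n$ has $|y_i-3|>1/8$. Take $w=-\operatorname{sign}(y_i-3)e_i$. Then $\partial_wV\le-\eta/(16P)$, and (7.2) is at most $-\eta/(32P)$.

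The tube stays at distance more than $2$ from every face except the bottom. For $y_n<1$ we never chose $-e_n$, since $\partial_n\chi=0$ there. Thus $y+w/8$ lies in the box. ∎

**Lemma 7.3.** *Suppose (6.6), $P\ge n$ and $L>Cn^2P\log P$. For every deterministic method with runs of length $k$, there is an admissible problem with $m=0$ on which its output is not an $\varepsilon$-Fritz John point.*

**Proof.** The Fourier transform of $\kappa$ is $\operatorname{sinc}^s(\zeta/(16s))$. Let $\tilde\kappa$ be obtained by discarding the frequencies $|\zeta|>32s$. It is entire, and $|\tilde\kappa(z)|\le32s\,e^{32s|\operatorname{Im}z|}$. By Fourier inversion, $\kappa$ and $\tilde\kappa$ have $C^1(\mathbb R)$ norm at most $Cs^2$, and their difference has norm at most $Cs^22^{-s}$.

Let $G_j$ be the function $G$ for the path $\Gamma_j$. Let $\tilde G_j$ be defined in the same way with $\tilde\kappa$ in place of $\kappa$. Write $M_j=M_{Z_j}$, with the same $s$ in (6.4), and set

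$$\hat f_0=\tilde G_0,\qquad\hat f_j=\hat f_{j-1}+M_{j-1}(\tilde G_j-\tilde G_{j-1}).$$

With $\Delta_j=\tilde G_j-G_j$, we have

$$\hat f_k-G_k=\Delta_0+\sum_{j=1}^k\Big[M_{j-1}(\Delta_j-\Delta_{j-1})-(1-M_{j-1})(G_j-G_{j-1})\Big].$$

We estimate these terms in $C^1([0,P]^n)$. The $L^1$ norms of $\mathbf 1_T$ and $\tau_0$ are at most $4P^{2n}$. Hence $G_j$ has norm at most $(sP)^{Cn}$, and $\Delta_j$ has norm at most $(sP)^{Cn}2^{-s}$.

The difference $G_j-G_{j-1}$ is supported within distance $9/16$ of the vertices of the new piece. By Lemma 6.3(b), estimate (6.5) holds for $M_{j-1}$ there. Since $k\le P^n$,

$$\|\hat f_k-G_k\|_{C^1}\le(sP)^{Cn}2^{-s}.$$

Take $s=\lceil C_1n\log P\rceil$ with $C_1$ large. As $P\ge n$, the right side is at most $\sigma=\eta/(64P)$. By Lemmas 7.2 and 6.3(c), the output is $\sigma$-excluded for $\hat f_k$.

Lemma 6.2(b) and the bound on $\tilde\kappa$ give $|\hat f_k|\le B=e^{CnsP}$ on $\mathcal D$. Lemma 5.1 completes the proof. ∎

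## 8. Hard problems when the method is randomized

On a grid with $N^n$ points, random sampling reduces the cost of local search to $O(N^{n/2})$ [15]. To defeat sampling, we hide the path in a much finer grid and mask it with random polynomials. Constants in this section depend on $n,p,\rho$.

Fix the run length $k$. Let $d$ be the least positive integer with $(d+1)^{n-1}>k$, and put

$$D=4n(p+1)d,\qquad J=n(k+1),\qquad h=(2k)^{-C_2},$$

where $C_2$ is a sufficiently large constant.

Let $t_i=e_n+e_i/20$ for $i<n$ and $t_n=e_n$, and extend this list periodically. Draw $\ell_1,\dots,\ell_J$ independently and uniformly from $[1/(4J),1/(2J)]$. The path starts at $0$ and has the successive edges $\ell_lt_l$. It ends at a point $x_*$ of height $H\in[1/4,1/2]$. It is the graph $x'=\zeta(x_n)$ of a $\frac1{20}$-Lipschitz function, which we extend by constants outside $[0,H]$.

Let $g$ range over the grid $\frac h{10n}\mathbb Z^n\cap[-2,2]^n$. Call $g$ *open* if $g_n\le H$ and $\|g'-\zeta(g_n)\|\le3h$, and *closed* otherwise. Put $\beta_g=-1$ for open points and $\beta_g=1$ for closed points. At most $C/h$ points are open. Define

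$$\hat f(x)=-x_n,\qquad\hat a_g(x)=\beta_g+\nu_g(u)-\Big(\sum_iu_i^2\Big)^D,\qquad u=\frac{x-g}h.\tag{8.1}$$

Here $\nu_g$ is a random polynomial of degree at most $2D$. All the coefficients are independent centered normal variables with standard deviation $h^{1/4}$, independent of the path.

Write $|Q|_1$ for the sum of the absolute values of the coefficients of a polynomial $Q$. Call the problem *tame* if $|\nu_g|_1\le1/100$ for all $g$. There are at most $(C/h)^n(2D+1)^n$ coefficients. Each exceeds $h^{1/8}$ in size with probability at most $2\exp(-h^{-1/4}/2)$. So for large $C_2$ the problem is tame with probability at least $9/10$.

**Lemma 8.1.** *In a tame problem the origin is feasible, and every $x\in F$ with $\|x-x_*\|>5h$ is $\frac1{100}$-excluded.*

**Proof.** Put $\sigma=1/100$. We have $|\nu_g(u)|\le\sigma\max\{1,\|u\|\}^{2D}$. So $\hat a_g<-\sigma$ everywhere if $g$ is open. If $g$ is closed, then, since $D\ge4$,

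$$\begin{aligned}
\hat a_g\le\sigma\ &\Longrightarrow\ \|u\|^{2D}\ge\tfrac12\ \Longrightarrow\ \|u\|\ge0.9,\\
\hat a_g\ge-\sigma\ &\Longrightarrow\ \|u\|^{2D}\le2\ \Longrightarrow\ \|u\|\le1.1.
\end{aligned}\tag{8.2}$$

All grid points within $1.1h$ of the origin are open, so the origin is feasible.

Let $\|x-x_*\|>5h$, and suppose $\hat a_g(x)\le\sigma$ for all $g$. Write $x'-\zeta(x_n)=be'$, where $b\ge0$ and $e=(e',0)$ is a unit vector. Some grid point lies within $h/20$ of $x+0.8he$, and it is open by (8.2). This gives $b\le2.3h$ and $x_n\le H+h/20$. Since $\|x-x_*\|>5h$, it follows that $x_n<H-2h$.

Suppose $\hat a_g(x)\ge-\sigma$. Then $g$ is closed, $\|g-x\|\le1.1h$ and $g_n<H$. Hence $\|g'-\zeta(x_n)\|\ge2.9h$. Expanding the square of this norm gives

$$2b\,e^T(g-x)\ge(2.9^2-2.3^2-1.1^2)h^2,$$

so $e^T(g-x)\ge0.4h$.

Take $w=-e+e_n/10$. Then $u^Tw\ge1/4$. By (8.2), $\|u\|^{2D-2}\ge1/2$ and $\|\nabla\nu_g(u)\|\le4D\sigma$. Therefore

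$$h\nabla\hat a_g(x)^Tw\le-D/4+4.4D\sigma\le-D/5.$$

Also $\nabla\hat f^Tw=-1/10$. The only face that can be within $\sigma$ of $x$ is the bottom, and $w_n>0$. ∎

**Lemma 8.2.** *For every method with runs of length $k$, the probability that $\|z_k-x_*\|\le5h$ on the random problem (8.1) is at most $3/10$.*

**Proof.** We may fix the seed of the method.

*The answers.* Identify polynomials of degree at most $2D$ with their coefficient vectors. Let $U_{g,j}$ be spanned by the vectors that represent the derivatives of order at most $p$ at the points $(z_i-g)/h$, $i\le j$. The first $j$ answers are equivalent to the projections of $\beta_g+\nu_g$ onto $U_{g,j}$, for all $g$.

Condition on the path and on the first $j-1$ answers. The components of the $\nu_g$ orthogonal to the spaces $U_{g,j-1}$ are still independent centered normal vectors. Thus the new information, which lies in the spaces $U_{g,j}\ominus U_{g,j-1}$, is normal with variance $h^{1/2}$ in every direction. Its mean for $g$ is $\beta_g$ times the projection of the constant polynomial $1$.

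Let $H_j$ be the height of the end of edge number $nj$. Define an *auxiliary run* in the same way, except that at step $j$ we replace $\beta_g$ by $1$ whenever $g_n>H_j$. In the auxiliary run, $z_1,\dots,z_j$ are independent of the lengths $\ell_l$ with $l>n(j-1)$.

*A likely event.* Let $\xi^i(x)\in\mathbb R^{n-1}$ be the coordinates of $x$ in the basis $t_1,\dots,t_n$, with the $i$th omitted. On an edge parallel to $t_i$, $\xi^i$ is constant and lies in $[0,1]^{n-1}$.

Since $(d+1)^{n-1}>k$, some nonzero polynomial $Q_{j,i}$ of degree at most $d$ in each variable vanishes at $\xi^i(z_1),\dots,\xi^i(z_j)$. Choose it by a fixed measurable rule. Call step $j$ *safe* if, for every edge numbered $l>nj$, with direction $t_i$, the value of $\xi^i$ on that edge avoids the exceptional set of Lemma 6.4 for $Q_{j,i}$.

Each coordinate of that value contains, as a summand, a different one of the lengths $\ell_{n(j-1)+1},\dots,\ell_{nj}$. So in the auxiliary run its conditional density, given $z_1,\dots,z_j$, is at most $(4J)^{n-1}$. Take

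$$\omega=20nkJ(4J)^{n-1}(d+1)^{n+1}.$$

Then all steps of the auxiliary run are safe with probability at least $9/10$. For large $C_2$ we have $\omega h\le1$.

*Comparison at a safe step.* Let $g$ be open with $g_n>H_j$. It lies within $3h$ of a point $\bar x$ on an edge numbered $l>nj$, with direction $t_i$, say. Put

$$\Pi(u)=\left(\frac{Q_{j,i}(\xi^i(g+hu))}{Q_{j,i}(\xi^i(\bar x))}\right)^{p+1}.$$

This polynomial has degree at most $2D$ and is orthogonal to $U_{g,j}$.

Each coordinate of $\xi^i(g+hu-\bar x)$ is an affine polynomial in $u$ with $|\cdot|_1\le Ch$. The norm $|\cdot|_1$ is submultiplicative. Taylor's formula and Lemma 6.4 therefore give

$$|\Pi-1|_1\le e^{C\omega h}-1\le C\omega h.$$

Thus the projection of $1$ onto $U_{g,j}$ has norm at most $C\omega h$. Summing squares over the open points shows that the true and auxiliary means differ by at most $C\omega h^{1/2}$ in norm. The total variation distance between the two normal laws is at most this difference divided by $h^{1/4}$, that is, $C\omega h^{1/4}$.

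Use the same path for both runs, and couple their answers maximally for as long as they agree. The runs differ with probability at most $1/10+Ck\omega h^{1/4}\le1/5$, for large $C_2$.

In the auxiliary run, $z_k$ is independent of the last $n$ lengths. Hence it lies within $5h$ of $x_*$ with probability at most $C(Jh)^n\le1/10$. ∎

## 9. Complexity outcomes

We now state and prove the main results.

**Theorem 9.1.** *Suppose GA₁ and GA₂. Algorithm 3.1 stops after at most $CL^{n-1}$ evaluations if $n\ge3$, and at most $CL\log L$ if $n=2$. The constant depends only on $n$ and $\rho$. The output is an $\varepsilon$-KKT point or an infeasible $\varepsilon$-Mayer–Bliss point. If $x_0$ is feasible, it is an $\varepsilon$-KKT point.*

**Proof.** By Lemma 6.1, $\|s_k\|\le\operatorname{diam}R_k\le\sqrt n\,2^{1-j}$, where $j=\lfloor k/n\rfloor$. So the algorithm stops with $j\le CL$. Since $\log(1+2^j\rho)\ge c(j+1)$, condition (3.1) gives $d_k\le1+CL/(j+1)$. The number of evaluations is at most

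$$1+n\sum_{0\le j\le CL}\Big[2+\Big(2+\frac{CL}{j+1}\Big)^{n-1}\Big],$$

which has the stated order.

At the output, (6.1) gives $\operatorname{dist}(-\nabla f-r\nabla A\,WA,\mathcal N_0)\le\varepsilon$. If $\|WA\|\le\varepsilon$, the output is an $\varepsilon$-KKT point with $\lambda=rWA$. Otherwise, division by $r\|WA\|$ bounds the distance in Definition 5.3 by $(\varepsilon+1/\rho)/(r\varepsilon)\le\varepsilon$.

If $x_0$ is feasible, then $\phi\le f(x_0)$ at the output. Hence $\|WA\|^2\le4/r\le\varepsilon^2$. ∎

**Theorem 9.2.** *Fix $n\ge2$, $p$ and $\rho$. There is $c>0$ such that the following holds for all small $\varepsilon$. Every deterministic method that returns an $\varepsilon$-Fritz John point of each admissible problem with a feasible start has cost at least $cL^{n-1}$. Problems with a linear objective and $O(L^{n+1})$ inequality constraints suffice.*

*Consequently, for $n\ge3$ and unrestricted $m$, the optimal deterministic cost of reaching an $\varepsilon$-Fritz John point, or an $\varepsilon$-KKT point, from a feasible start is*

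$$\Theta\big(\log^{n-1}(1/\varepsilon)\big).$$

**Proof.** Take $N=\lfloor c_0L\rfloor$, with $c_0$ so small that $L>CP$ in Lemma 7.1. Condition (6.6) holds for $k\le cL^{n-1}+1$ if $c$ and $\varepsilon$ are small. Lemma 7.1 gives the lower bound, and Theorem 9.1 matches it. ∎

**Theorem 9.3.** *Fix $n\ge2$, $p$ and $\rho$. There is $c>0$ such that the following holds for all small $\varepsilon$. Suppose a randomized method returns an $\varepsilon$-Fritz John point with probability at least $1/2$ on each admissible problem with a feasible start. Then its cost is at least $c(L/\log L)^{n-1}$. Problems with a linear objective and $L^{O(1)}$ polynomial inequality constraints suffice.*

**Proof.** Suppose that the runs have length $k\le c(L/\log L)^{n-1}+1$. The data of a tame problem (8.1) are bounded on $\mathcal D$ by $B=(C/h)^{2D+n}$, and

$$\log B\le Ck^{1/(n-1)}\log(2k).$$

For small $c$ and $\varepsilon$ this gives $\varepsilon<1/(200B)$.

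Divide the data by $B$ and start the method at the origin. With probability at least $9/20$, the problem is tame and the method succeeds. In that event $\|z_k-x_*\|\le5h$, by Lemmas 8.1 and 5.1. This contradicts Lemma 8.2. ∎

**Theorem 9.4.** *Fix $p$ and $\rho$. There is $C_0$, independent of $n$, with the following property. Let $n\ge2$, and suppose*

$$b=\frac{L}{C_0n^3\log L}\ge1.$$

*Every deterministic method that returns an $\varepsilon$-Fritz John point of each admissible problem with $m=0$ has cost greater than $b^{n-1}$. In particular, no such method has cost polynomial in $n$ and $\log(1/\varepsilon)$.*

**Proof.** Suppose that the cost is at most $b^{n-1}$, so that $k\le2b^{n-1}$. Take $N=\lceil2^{16}nb\rceil$. Then (6.6) holds, because $2^{12(n-1)}>256n^3$.

Also $n\le P\le2^{18}nb$. For large $C_0$ this gives $P\le L$ and $Cn^2P\log P<L$. Lemma 7.3 now gives a contradiction.

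For the last assertion, take $L=n^4$. Then $b\ge2$ for all large $n$, so the cost exceeds $2^{n-1}$. ∎

There are no infeasible points in $F$ when $m=0$. So Theorem 9.4 also applies to deterministic methods that, as in [1], may stop at an infeasible stationary point.

**Remark 9.5.** For fixed $n$ and $m=0$, the optimal deterministic cost of finding a point with $f(x)\le\min_Ff+\varepsilon$ is $\Theta(L^n)$. This is what the classical link between optimization and approximation [12] predicts, and it also follows from the tools above.

Interpolation on $F$ gives the upper bound. For the lower bound, answer every evaluation with zeros, and let $Z$ be the resulting run in the variables $y$. If $|Z|<P^n/2$, then $\int q_Z\le|Z|$ gives a point of $[0,P]^n$ with $q_Z\le1/2$. The admissible objective $-e^{-CP}M_Z$, with $s=1$, agrees with all the answers and vanishes at the output. Its minimum is below $-\varepsilon$ when $P$ is a small multiple of $L$.

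## 10. Concluding remarks

For analytic data in fixed dimension $n\ge3$, with any number of constraints, the deterministic cost of reaching an approximate KKT point from a feasible start has exact order $\log^{n-1}(1/\varepsilon)$. This is one logarithmic factor below the cost of minimizing an analytic function globally over the box. The exponent $n-1$ cannot be lowered by derivatives of higher fixed order, by accepting Fritz John points, or by randomization. For deterministic methods it is already forced by problems with bounds only.

Algorithm 3.1 minimizes its models globally. It establishes the evaluation count and is not proposed as a practical solver in high dimension.

Three questions remain open. A factor $\log L$ separates the bounds for $n=2$. Powers of $\log L$ separate them for randomized methods and for fixed $m$. Finally, Theorem 9.3 uses many constraints, and we do not know the randomized exponent for problems with bounds only.
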